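\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\title{Associative memory with H\"older or normalizing activations\\ can follow any polynomial flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ``Associative memory and dead neurons,'' Fanaskov and Oseledets showed that the energy of the Krotov--Hopfield model has flat directions, and asked what this energy really guarantees. We show that it does not guarantee convergence, even when the weights are symmetric, the Lagrange function is convex and semialgebraic, and the energy strictly decreases. The threshold in regularity is sharp. If the activation of such a network is locally Lipschitz, every bounded trajectory converges. For every $\alpha<1$ and every polynomial vector field on a sphere, we construct such a network with a bounded $\alpha$-H\"older activation in which, for an open set of cues, a group of neurons follows the orbits of this field forever. Retrieval can therefore circulate, be chaotic, or simulate Turing machines. The same asymptotic behavior occurs with ordinary smooth layer normalization when the interaction energy is a polynomial and the leak term is absent, as it is in the Energy Transformer update. This holds in continuous time and for any constant step size, and twelve neurons are enough to lose convergence. Both constructions use specially tuned parameters.
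\end{abstract}

\section{Introduction}
\label{section:introduction}

An associative memory receives a cue, evolves, and returns the state at which it stops. Since the work of Cohen and Grossberg \cite{CG} and Hopfield \cite{Hop}, the reason to expect it to stop has been a decreasing energy. Krotov and Hopfield \cite{KH,Kro} extended this argument to every network whose weights are symmetric and whose activation is the gradient of a convex Lagrange function. Activations may then act on whole groups of neurons, as softmax and layer normalization do. This generality underlies hierarchical memories \cite{HAM} and the Energy Transformer \cite{ET}.

Fanaskov and Oseledets \cite{FO} observed that this energy does not see dead neurons, that is, directions in which the activation is constant. They concluded with a warning that the energy alone may not exclude persistent motion, and asked what it is good for. The basic question behind the warning is whether retrieval stops.

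For arbitrary smooth functions one should not expect it to: even gradient flows can spiral forever \cite{AMA}, and so can mirror descent \cite{BP}. These counterexamples use functions with infinitely many features at ever smaller scales. Functions given by finitely many polynomial equations and inequalities (semialgebraic functions), and more generally definable functions, have no such features. Their bounded gradient trajectories converge \cite{Kur,BDLS}, and recent preprints establish non-oscillation results for them \cite{NO1,NO2}. In the same spirit, convergence is known for Hopfield networks with analytic, strictly increasing scalar activations \cite{FT} and for the softmax update \cite{Vil}. Symmetric networks can compute, but in the simulations of \cite{SO} a network of fixed size performs a computation of bounded length. All this suggests that a semialgebraic Krotov--Hopfield network must converge.

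We show that this is false, and that the possible limiting behavior is as rich as that of an arbitrary polynomial differential equation. Our results are as follows.
\begin{enumerate}
\item In Section~\ref{section:convergence} we give two sufficient conditions for convergence of bounded trajectories when the Lagrange function is convex and definable (Proposition~\ref{prop:convergence}): the activation is locally Lipschitz, or it is continuous and strongly monotone.
\item Section~\ref{section:holder} contains the main result, Theorem~\ref{thm:holder}. The Lipschitz condition cannot be replaced by a H\"older condition with any exponent below one. For each such exponent, semialgebraic networks with symmetric weights reproduce every polynomial flow on a sphere, up to a change of time.
\item In Section~\ref{section:norm} we obtain the same asymptotic behavior with a standard activation, layer normalization, and a polynomial interaction energy (Theorem~\ref{thm:norm}). Here convergence is guaranteed when the leak term and the regularizing constant of the normalization are both present, and it can fail when either is removed.
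\end{enumerate}
The idea of testing a class of equations by embedding arbitrary flows in it is taken from Tao \cite{Tao}. The proof of Theorem~\ref{thm:holder} is inspired by the spirals of Nash \cite{Nash}, with the difference that only finitely many stages are available in a semialgebraic construction. It ends with a convex extension of prescribed values and gradients, in the spirit of \cite{AM}.

\section{Energy and convergence}
\label{section:convergence}

Let $L:\R^N\to\R$ be a convex, continuously differentiable Lagrange function and let $g=\nabla L$ be the activation. The model studied in \cite{FO} and its energy are
\begin{align}
&\dot y=Wg(y)-y+b,\qquad W=W^\top, \label{eq:model}\\
&E(y)=(y-b)^\top g(y)-L(y)-\tfrac12\, g(y)^\top Wg(y). \label{eq:energy}
\end{align}
We call $y(0)$ the cue and $x=g(y)$ the output. Where $g$ is smooth, $\dot E=-\dot x^\top\dot y\le0$. The energy is non-increasing for every continuous $g$ as well (Appendix~\ref{appendix:convergence}).

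In \cite{HAM,ET} the quadratic interaction is replaced by a general function $H$ of the outputs:
\begin{equation}
\label{eq:general}
\dot y=-\gamma y-\nabla H(g(y)),\qquad E(y)=\gamma\big(y^\top g(y)-L(y)\big)+H(g(y)).
\end{equation}
Model~(\ref{eq:model}) has leak $\gamma=1$ and $H(x)=-\frac12x^\top Wx-b^\top x$. The Energy Transformer has $\gamma=0$.

Below, ``definable'' refers to a fixed o-minimal expansion of the real field. Semialgebraic functions are definable in all of them. The Lagrange functions of ReLU, rectified powers, sigmoid, softmax and layer normalization are all definable in the real exponential field.

\begin{proposition}
\label{prop:convergence}
Let $L$ be convex, continuously differentiable and definable. Every bounded trajectory has finite length and converges to a steady state in each of the following cases:
\begin{enumerate}
\item $g$ is locally Lipschitz, and the system is (\ref{eq:general}) with $\gamma=1$ and a definable $H$ of class $C^2$. This includes (\ref{eq:model}).
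\item $(g(y)-g(y'))^\top(y-y')\ge c|y-y'|^2$ for some $c>0$ and all $y,y'$, and the system is (\ref{eq:model}).
\end{enumerate}

Proof: Appendix~\ref{appendix:convergence}.
\end{proposition}

In the first case we add to $E$ a small multiple of the squared residual, which is the energy $E_3$ proposed in \cite{FO}. The second condition says that no neuron comes close to dying. A counterexample in model~(\ref{eq:model}) must therefore combine nearly dead directions with directions of unbounded gain.

\section{Retrieval that does not stop}
\label{section:holder}

Throughout, $S^d\subset\R^{d+1}$ is the unit sphere with $d\ge1$, $P$ is a polynomial vector field tangent to $S^d$, and $\phi_\tau$ is its flow on $S^d$.

\begin{definition}[following an orbit]
A curve $u(t)\in\R^{d+1}$ follows the orbit of $\theta_\star\in S^d$ if $|u(t)-\phi_{\tau(t)}(\theta_\star)|\to0$ as $t\to\infty$, for some continuous increasing function $\tau$ with $\tau(t)\to\infty$.
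\end{definition}

Such a curve has the same limit set as the orbit.

\begin{theorem}
\label{thm:holder}
Let $0<\alpha<1$ and let $P$ be a polynomial vector field on $S^d$. There exist $N$, a diagonal matrix $W$ with diagonal entries $\pm1$, a convex semialgebraic function $L:\R^N\to\R$ whose gradient is bounded and $\alpha$-H\"older on $\R^N$, and a non-empty open set $\Omega\subset\R^N$, such that model~(\ref{eq:model}) with $b=0$ has the following properties.
\begin{enumerate}
\item For every cue in $\Omega$ the trajectory is unique, bounded and real analytic, and the energy~(\ref{eq:energy}) strictly decreases along it.
\item For every cue in $\Omega$ the first $d+1$ coordinates of $y(t)$ follow an orbit of $P$.
\item There is a polynomial map $\iota:S^d\to\Omega$ such that, for the cue $\iota(\theta)$, these coordinates are exactly $\phi_{\tau(t)}(\theta)$ for all $t\ge0$. Here $\tau(t)=c\log(1+c't)$ with constants $c,c'>0$.
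\end{enumerate}

Proof: Appendix~\ref{appendix:holder}.
\end{theorem}

The idea is as follows. Energy is spent at the rate $\dot x^\top\dot y$, so a trajectory can travel far if $\dot x$ and $\dot y$ are nearly orthogonal. A convex function with $\alpha$-H\"older gradient satisfies
\[
(x-x')^\top(y-y')\ge c|x-x'|^{q},\qquad q=1+1/\alpha .
\]
For $q=2$ this inequality passes from chords to tangents. For $q>2$ it does not, and tangents can be nearly orthogonal if the curve coils tightly enough. We produce the coiling with a finite train of gears: small circles in the state space, each smaller and faster than the previous one. The gears shrink as the energy decreases, and the largest of them turns the visible neurons along $P$. The number of gears is $O((1-\alpha)^{-2})$. Near this mechanism the activation is constant in all remaining directions. These dead directions contract, which yields an open set of cues.

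\begin{example}[rotation and chaos]
For $d=1$ and $P(\theta)=(-\theta_2,\theta_1)$, two neurons go around the unit circle infinitely many times. More generally, stereographic projection followed by multiplication by a power of $1-\theta_{d+1}$ turns any polynomial field on $\R^d$ into a polynomial field on $S^d$ with the same orbits away from the pole. Thus the limit set of the visible neurons can be a copy of the Lorenz attractor.
\end{example}

\begin{example}[computation]
Cardona, Miranda and Peralta-Salas \cite{CMP} constructed a Turing complete polynomial field on a sphere. This means that, given a machine, an input and a finite output string, one can construct a point and an open set such that the orbit of the point enters the set exactly when the machine halts with that output. By the third part of Theorem~\ref{thm:holder}, one fixed network~(\ref{eq:model}) has the same property, although its energy strictly decreases during the whole computation.
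\end{example}

\begin{example}[prescribed weights]
Let $\widetilde W$ be any symmetric matrix with at least as many positive and as many negative eigenvalues as $W$, and let $\widetilde b$ be any bias. Choose $A$ with $A\widetilde WA^\top=W$ and put $\widetilde L(\widetilde y)=L(A(\widetilde y-\widetilde b))$. Then $y=A(\widetilde y-\widetilde b)$ solves the system of Theorem~\ref{thm:holder}, and $A$ is onto. So the prescribed flow appears in a linear readout of this network, again for an open set of cues.
\end{example}

\begin{example}[two layers]
The two-layer model of \cite{KH} with equal time constants and the same Lagrange function in both layers reads $\dot v=Wg(h)-v$, $\dot h=Wg(v)-h$. It has the solutions $v=h=y(t)$, so it contains all trajectories of Theorem~\ref{thm:holder}.
\end{example}

\section{Layer normalization}
\label{section:norm}

The activation in Theorem~\ref{thm:holder} is built for the purpose. We now fix a standard activation and choose the interaction instead. Split the neurons into groups $y_i$ and take
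\begin{equation}
\label{eq:norm}
L(y)=\sum_i\sqrt{|y_i|^2+\varepsilon},\qquad g_i(y)=\frac{y_i}{\sqrt{|y_i|^2+\varepsilon}} .
\end{equation}
Up to scaling, this is layer normalization written in coordinates on the subspace of zero mean. For $\varepsilon>0$ it is bounded, analytic and globally Lipschitz. For $\varepsilon=0$ it is the spherical normalization of \cite{KH}, defined when all $y_i\ne0$, and the radial direction of each group is a dead neuron.

\begin{theorem}
\label{thm:norm}
Let $P$ be a polynomial vector field on $S^d$. Take activation~(\ref{eq:norm}) with one group of $d+1$ neurons and $2d+3$ groups of two neurons. There is a polynomial $H$ with the following property. Consider any one of these dynamics:
\begin{enumerate}
\item[(a)] system~(\ref{eq:general}) with $\gamma=0$ and any $\varepsilon>0$;
\item[(b)] the updates $y^{(n+1)}=y^{(n)}-h\nabla H(g(y^{(n)}))$ with any $\varepsilon>0$ and any step $h>0$, interpolated linearly;
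\item[(c)] system~(\ref{eq:general}) with $\gamma=1$ and $\varepsilon=0$.
\end{enumerate}
Then there is a non-empty open set of cues for which no group ever vanishes and the output of the first group follows an orbit of $P$. Every orbit of $P$ is followed for some cue in this set.

Proof: Appendix~\ref{appendix:norm}.
\end{theorem}

When $\gamma=1$ and $\varepsilon>0$, all trajectories are bounded and Proposition~\ref{prop:convergence} shows that they converge for every polynomial $H$. So the leak and the constant $\varepsilon$ are both needed for this guarantee.

The energy $H$ is of a familiar type. For odd $n\ge\deg H$, the $n$-th powers of affine functions span all polynomials of degree at most $n$. Hence $H(x)=-\sum_\mu(\xi_\mu^\top x+c_\mu)^n$, which is the energy of a dense associative memory \cite{KH16} with biases.

\begin{example}[twelve neurons]
For the rotation of $S^1$ there are six groups of two neurons. In case (c) the output of the first group rotates at an asymptotically constant speed. In cases (a) and (b) its angle grows like $\log t$. The update (b) is mirror descent for $H$ with kernel $-\sqrt\varepsilon\sum_i\sqrt{1-|x_i|^2}$. Thus mirror descent on a product of six discs can fail to converge for a polynomial objective and a semialgebraic kernel, however small the constant step is. In contrast to \cite{BP}, the objective here is not required to be convex.
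\end{example}

\section{Conclusions}
\label{section:conclusion}

A decreasing energy and a tame formula for the network do not imply that retrieval stops. For model~(\ref{eq:model}) with a convex semialgebraic Lagrange function, Lipschitz continuity of the activation is enough, and no smaller H\"older exponent is. Without a leak, even a bounded analytic Lipschitz activation is not enough when the interaction is polynomial.

The examples hold for open sets of cues, but we do not claim that they survive perturbations of the parameters or that training produces them. They show which hypotheses a general convergence theorem needs. We have not decided whether spherical normalization with a purely quadratic interaction always converges, nor whether the particular attention energy of \cite{ET} does. By Theorem~\ref{thm:norm}, a proof in either case has to use the specific form of the energy.

\appendix

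\section{Proof of Proposition~\ref{prop:convergence}: two conditions for convergence}
\label{appendix:convergence}

We use the Kurdyka--{\L}ojasiewicz inequality in the following form \cite{BDLS}. Let $V$ be locally Lipschitz and definable, let $B$ be bounded, and let $V_\infty\in\R$. There are $\rho>0$ and a continuous increasing function $\psi$ on $[0,\rho)$, of class $C^1$ on $(0,\rho)$, with $\psi(0)=0$, such that
\begin{equation}
\label{eq:KL}
\psi'(V(y)-V_\infty)\,|w|\ge1
\end{equation}
whenever $y\in B$, $0<V(y)-V_\infty<\rho$, and $w$ is a Clarke subgradient of $V$ at $y$.

\paragraph{Lipschitz activations.} Put $v(y)=-y-\nabla H(g(y))$. Take a ball containing the closure of the trajectory in its interior. Let $\ell>0$ be a Lipschitz constant of $g$ on it, and let $C_H>0$ bound $\|\nabla^2H\|$ on its image. In the interior of the ball,
\[
(g(y)-g(y'))^\top(y-y')\ge|g(y)-g(y')|^2/\ell .
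\]
For smooth $g$ this holds because the average Hessian of $L$ on a segment lies between $0$ and $\ell I$. The general case follows by mollification. The output $x(t)$ is Lipschitz in time, so for almost all $t$
\[
\dot E=-\dot x^\top v\le-|\dot x|^2/\ell,\qquad
\frac{\dd}{\dd t}\frac{|v|^2}{2}=-|v|^2-v^\top\nabla^2H\,\dot x\le-\frac{|v|^2}2+\frac{C_H^2}{2}|\dot x|^2 .
\]
With $\beta=2/(\ell C_H^2)$, the function $V=E+\frac\beta2|v|^2$ therefore satisfies $\dot V\le-\frac\beta2|v|^2$.

At points where $g$ is differentiable, $\nabla E=-(\dd g)^\top v$, so $|\nabla V|\le C|v|$. By continuity of $v$, all Clarke subgradients obey this bound. Let $V_\infty$ be the limit of $V$ along the trajectory. If it is reached in finite time, the trajectory is constant from then on. Otherwise (\ref{eq:KL}) gives $\frac{\dd}{\dd t}\psi(V-V_\infty)\le-\frac{\beta}{2C}|v|$ for almost all large $t$. Hence $\int|\dot y|\,\dd t<\infty$. The limit is a steady state because $v$ is continuous.

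\paragraph{Strongly monotone activations.} First let $g$ be continuous and satisfy the inequality of the second case with $c\ge0$. Let $x_\delta(t)$ and $y_\delta(t)$ be the averages of $x$ and $y$ over $[t,t+\delta]$. Their derivatives are difference quotients, so $\dot x_\delta^\top\dot y_\delta\ge c|\dot y_\delta|^2$. Since $\dot y_\delta=Wx_\delta-y_\delta+b$,
\[
\frac{\dd}{\dd t}\Big[(y_\delta-b)^\top x_\delta-\tfrac12x_\delta^\top Wx_\delta\Big]=x_\delta^\top\dot y_\delta-\dot x_\delta^\top\dot y_\delta .
\]
Integrate, let $\delta\to0$, and use $x^\top\dot y=\frac{\dd}{\dd t}L(y)$. This gives
\[
E(y(t_2))-E(y(t_1))\le-c\int_{t_1}^{t_2}|\dot y|^2\,\dd t .
\]
In particular the energy is always non-increasing.

If $c>0$, the convex conjugate $L^*$ is definable and $C^1$, with $\nabla L^*(g(y))=y$. Then $E(y)=F(x)$, where $F(x)=L^*(x)-b^\top x-\frac12x^\top Wx$, and $\nabla F(x)=-\dot y$. Unless the trajectory becomes constant, (\ref{eq:KL}) applied to $F$ shows that the monotone function $\psi(E-E_\infty)$ has derivative at most $-c|\dot y|$ for almost all large $t$. The length is again finite. \qed

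\section{Curves that follow an orbit}
\label{appendix:orbit}

Both constructions use a standard asymptotic phase argument. Let $\lambda$ be the maximum on $S^d$ of the norm of the Jacobian of $P$. Then $\|\dd\phi_\tau\|\le e^{\lambda|\tau|}$.

\begin{lemma}
\label{lemma:orbit}
Let $\theta(t)\in S^d$, $t\ge0$, be locally Lipschitz, and let $\tau$ be increasing and $C^1$ with $\tau(0)=0$. Suppose that $|\dot\theta-\dot\tau P(\theta)|\le\omega(t)$ almost everywhere and $\int_0^\infty e^{\lambda\tau}\omega<\infty$. Then $\theta_\star=\lim_{t\to\infty}\phi_{-\tau(t)}(\theta(t))$ exists, and both
\[
\dist\big(\phi_{-\tau(t)}(\theta(t)),\theta_\star\big)\quad\text{and}\quad\dist\big(\theta(t),\phi_{\tau(t)}(\theta_\star)\big)
\]
are at most $\int_t^\infty e^{\lambda\tau}\omega$.
\end{lemma}

\begin{proof}
For fixed $t$, the curve $t'\mapsto\phi_{\tau(t)-\tau(t')}(\theta(t'))$, $t'\ge t$, has speed at most $e^{\lambda\tau(t')}\omega(t')$. The curve with $t=0$ gives the limit and the first bound. For general $t$ the curve runs from $\theta(t)$ to $\phi_{\tau(t)}(\theta_\star)$, which gives the second.
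\end{proof}

\section{Proof of Theorem~\ref{thm:holder}: H\"older activations}
\label{appendix:holder}

Choose an integer $r\ge1$ with $\frac{2r-1}{2r+1}\ge\alpha$ and set
\[
m=2r(r+1),\quad q=\frac{4r}{2r-1},\quad K=7(m+r+1),\quad K_1=K-2m-2r,\quad K_2=4(m+r+1).
\]
Then $q>2$, $\frac1{q-1}=\frac{2r-1}{2r+1}$ and $K_1\ge K_2+3$. The mechanism is parametrized by
\[
M=[0,s_0]\times S^d\times(S^1)^{m-r+1},\qquad p=(s,\theta,\varphi_r,\dots,\varphi_m),
\]
with the product Riemannian distance. The number $s_0\le1$ will be taken small. The positive constants $c,C$ do not depend on it. A polynomial on $M$ means a polynomial in $s$, $\theta$, $\cos\varphi_n$ and $\sin\varphi_n$.

We will prescribe a state $Y(p)$ and an output $x(p)$ for each $p$, and then find a convex $L$ with $\nabla L(Y(p))=x(p)$.

\subsection{States and weights}

For $p,p'\in M$ put $\sigma=ss'$, $\bar P=\frac12(P(\theta)+P(\theta'))$, and
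\[
a_n=\sigma^n\sin(\varphi_n'-\varphi_n),\qquad k_n=\sigma^n\big(1-\cos(\varphi_n'-\varphi_n)\big).
\]
Define
\begin{equation}
\label{eq:kernel}
\begin{split}
\Delta(p,p')={}&(s'-s)^2+\big|\theta'-\theta-\sigma^ra_r\bar P\big|^2+\Big(\sigma^{r+1}a_r+\frac{s'^2-s^2}{2}\Big)^2\\
&+\sigma\sum_{n=r}^{m-1}(a_n-a_{n+1})^2+\sum_{n=r}^mk_n^2 .
\end{split}
\end{equation}
This polynomial is non-negative, symmetric in $p$ and $p'$, and zero on the diagonal.

Let $\mathcal A$ be the algebra spanned by the monomials with the following property: for each $n$, if the monomial involves $\varphi_n$, then its degree in $s$ is at least $2n$. We claim that $\Delta\in\mathcal A\otimes\mathcal A$. Indeed, the angles enter (\ref{eq:kernel}) only through $\sigma^ra_r$, $\sigma a_n^2$, $\sigma a_na_{n+1}$ and $k_n^2$. These carry the factors $\sigma^{2r}$, $\sigma^{2n+1}$, $\sigma^{2n+2}$ and $\sigma^{2n}$ respectively, as required.

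Diagonalizing the symmetric tensor $-\Delta/2$, we find a map $Y:M\to\R^N$ with components in $\mathcal A$ and a diagonal matrix $W$ with diagonal entries $\pm1$ such that
\[
Y(p)^\top WY(p')=-\tfrac12\Delta(p,p').
\]
Appending two copies of $\theta$ with opposite signs in $W$ preserves this identity. So we may assume that the first $d+1$ components of $Y$ equal $\theta$. Since $\Delta$ vanishes on the diagonal,
\begin{equation}
\label{eq:null}
Y^\top WY=0,\qquad \Delta(p,p')=(Y(p')-Y(p))^\top W(Y(p')-Y(p)).
\end{equation}

\subsection{Two estimates for chords}

\begin{lemma}
\label{lemma:chords}
For all $p,p'\in M$ and each fixed $f\in\mathcal A$,
\[
\Delta(p,p')\ge c\max(s,s')^{K_2}\dist(p,p')^2,\qquad |f(p')-f(p)|^q\le C_f\,\Delta(p,p').
\]
\end{lemma}

\begin{proof}
Put $\delta=\sqrt\Delta$, which is bounded, and $\ell_n=\sigma^n|e^{i\varphi_n'}-e^{i\varphi_n}|$. From (\ref{eq:kernel}),
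\begin{gather}
|s'-s|\le\delta,\quad |\theta'-\theta|\le\delta+C|a_r|,\quad \sigma^{r+1}|a_r|\le2\delta,\quad \sqrt\sigma\,|a_n-a_{n+1}|\le\delta, \label{eq:chord1}\\
\ell_n^2=2\sigma^nk_n\le2\sigma^n\delta,\qquad |a_n|\le\ell_n\le|a_n|+k_n\le|a_n|+\delta. \label{eq:chord2}
\end{gather}

Let $\hat s=\max(s,s')$. If $\min(s,s')\le\hat s/2$, then $\delta\ge\hat s/2$, and the first estimate follows because $M$ has bounded diameter. Otherwise $\sigma\ge\hat s^2/2>0$. Then (\ref{eq:chord1}) and (\ref{eq:chord2}) give $\ell_n\le C\delta\sigma^{-r-1}$ for all $n$, so $\dist(p,p')\le C\delta\sigma^{-m-r-1}$. This is the first estimate.

For the second estimate we show that
\begin{equation}
\label{eq:gears}
\ell_n\le C\delta^{1-1/(2r)}\qquad(r\le n\le m).
\end{equation}
If $\delta=0$ or $\sigma^r\le\delta$, then $\ell_n\le\sqrt2\,\delta$ by (\ref{eq:chord2}). So assume $\sigma^r>\delta>0$. By (\ref{eq:chord1}), consecutive $a_n$ differ by at most $\delta^{1-1/(2r)}$. By (\ref{eq:chord2}) it is then enough to bound one of them. If $\sigma^m\le\delta$, then $|a_m|\le\ell_m\le\sqrt2\,\delta$. If $\sigma^m>\delta$, then
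\[
|a_r|\le2\delta\sigma^{-r-1}\le2\delta^{1-(r+1)/m}=2\delta^{1-1/(2r)} .
\]
This proves (\ref{eq:gears}).

Now $|\partial f/\partial\varphi_n|\le C_fs^{2n}$ and $\min(s,s')^{2n}\le\sigma^n$. Join $p$ to $p'$ by a path that changes the angles at the smaller of the two values of $s$. We obtain
\[
|f(p')-f(p)|\le C_f\Big(|s'-s|+|\theta'-\theta|+\sum_n\ell_n\Big)\le C_f'\,\delta^{1-1/(2r)}=C_f'\,\Delta^{1/q}. \qedhere
\]
\end{proof}

\subsection{Motion and outputs}

By (\ref{eq:null}), the quadratic part of $\Delta$ at the diagonal is the form $G=\dd Y^\top W\dd Y$. Reading it from (\ref{eq:kernel}), we get
\[
G=\dd s^2+\big|\dd\theta-s^{4r}P\,\dd\varphi_r\big|^2+\big(s^{4r+2}\dd\varphi_r+s\,\dd s\big)^2+s^2\sum_{n=r}^{m-1}\big(s^{2n}\dd\varphi_n-s^{2n+2}\dd\varphi_{n+1}\big)^2 .
\]
Define a polynomial vector field and a function on $M$ by
\[
X=s^K\Big(-s\,\partial_s+P\cdot\partial_\theta+\sum_{n=r}^ms^{-2n-2r}\partial_{\varphi_n}\Big),\qquad \Phi=\frac{s^{K+2}}{K+2}.
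\]
Then $|X|\le Cs^{K_1}$ and $X\mathcal A\subset\mathcal A$. The field $X$ annihilates every linear form that is squared in $G$, except $\dd s$. Hence
\begin{equation}
\label{eq:gradient}
G(X,\cdot)=-s^{K+1}\dd s=-\dd\Phi .
\end{equation}
We prescribe the outputs
\[
x(p)=W\big(Y(p)+XY(p)\big).
\]
Their components lie in $\mathcal A$. Since $W^2=I$, we have $XY=Wx-Y$, which is equation~(\ref{eq:model}) along the orbits of $X$.

To see that these data come from a convex function, consider
\[
D(p,p')=\Phi(p')-\Phi(p)-Y(p)^\top\big(x(p')-x(p)\big).
\]
Differentiating $Y^\top WY=0$ gives $Y^\top W\,XY=0$. With (\ref{eq:null}) this yields $D=\frac12\Delta+R$, where
\[
R(p,p')=\Phi(p')-\Phi(p)+\big(XY(p')\big)^\top W\big(Y(p')-Y(p)\big).
\]
By (\ref{eq:gradient}), $R$ and its differential in $p'$ vanish at $p'=p$. Every monomial of $R$ has total degree at least $K_1$ in $(s,s')$. Taylor's formula along a shortest geodesic and Lemma~\ref{lemma:chords} give
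\[
|R|\le C\max(s,s')^{K_1-2}\dist(p,p')^2\le Cs_0\Delta .
\]
For small $s_0$ we thus have $D\ge\Delta/4$. Applying Lemma~\ref{lemma:chords} again, we find $c_0>0$ such that
\begin{equation}
\label{eq:convex}
D(p,p')\ge c_0|x(p')-x(p)|^q,\qquad D(p,p')\ge c_0\,s^{K_2}\dist(p,p')^2 .
\end{equation}

\subsection{The Lagrange function}

Write ${}^*$ for the convex conjugate and define
\begin{align*}
L_0(y)&=\max_{p\in M}\big[y^\top x(p)-\Phi(p)\big],\\
\Psi_1(\xi)&=\max_{p\in M}\big[\Phi(p)+Y(p)^\top(\xi-x(p))+c_0|\xi-x(p)|^q\big],\\
\Psi&=\tfrac12(L_0^*+\Psi_1),\qquad L=\Psi^* .
\end{align*}
The exponent $q$ is rational, so $L$ is semialgebraic by the Tarski--Seidenberg theorem. The function $\Psi$ is proper, closed and convex. Its domain lies in the convex hull of $x(M)$, which is compact.

For $q\ge2$ one has $|\frac{\xi+\xi'}2|^q+|\frac{\xi-\xi'}2|^q\le\frac12(|\xi|^q+|\xi'|^q)$. This midpoint inequality survives translations, addition of convex functions and maxima. Hence
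\begin{equation}
\label{eq:uniform}
2\Psi\Big(\frac{\xi+\xi'}2\Big)\le\Psi(\xi)+\Psi(\xi')-c_0\Big|\frac{\xi-\xi'}2\Big|^q .
\end{equation}
So $y^\top\xi-\Psi(\xi)$ has a unique maximizer for every $y$. It follows that $L$ is finite and differentiable, that $g=\nabla L$ is bounded, and that $g(y)=\xi$ exactly when $y\in\partial\Psi(\xi)$.

Let $\xi=g(y)$ and $\xi'=g(y')$. Add the two subgradient inequalities evaluated at $(\xi+\xi')/2$ and use (\ref{eq:uniform}). The result is
\[
(y-y')^\top(\xi-\xi')\ge2^{1-q}c_0|\xi-\xi'|^q .
\]
Thus $g$ is H\"older with exponent $1/(q-1)\ge\alpha$. Being bounded, it is $\alpha$-H\"older.

\subsection{The dead directions}

By (\ref{eq:convex}), $D(p,\cdot)$ has a non-degenerate minimum at $p$ when $0<s<s_0$. The first-order condition is $\dd\Phi=Y^\top\dd x$. Differentiating it shows that the Hessian of $D(p,\cdot)$ at $p$ equals $\dd x^\top\dd Y$. In particular $\dd x$ is injective. Therefore, for any $c_1>0$,
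\[
T=\big\{(p,\nu)\in M\times\R^N:\ 0<s<s_0,\ \ \dd x(p)^\top\nu=0,\ \ |\nu|<c_1s^{K_2}\big\}
\]
is an analytic manifold of dimension $N$. On $T$ we have $|\nu^\top(x(p')-x(p))|\le C|\nu|\dist(p,p')^2$. By (\ref{eq:convex}) we can fix $c_1$ so that
\begin{equation}
\label{eq:tube}
2\,\big|\nu^\top(x(p')-x(p))\big|\le D(p,p')\qquad\text{for all }(p,\nu)\in T,\ p'\in M .
\end{equation}

Inequality (\ref{eq:tube}) implies that the maximum defining $L_0(Y(p)+2\nu)$ is attained at $p$. Hence $Y(p)+2\nu\in\partial L_0^*(x(p))$. The first inequality in (\ref{eq:convex}) gives $\Psi_1(x(p))=\Phi(p)$, and hence $Y(p)\in\partial\Psi_1(x(p))$. Averaging the two subgradients, we obtain
\begin{equation}
\label{eq:dead}
g\big(Y(p)+\nu\big)=x(p)\qquad\text{for all }(p,\nu)\in T .
\end{equation}

Let $S_\nu$ be the Hessian of $p'\mapsto\nu^\top x(p')$ at its critical point $p$, so that $\|S_\nu\|\le C|\nu|$. By (\ref{eq:convex}) and (\ref{eq:tube}),
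\[
B=\dd x^\top\dd Y-S_\nu\succeq c\,s^{K_2}I .
\]
Along a curve in $T$, differentiating $\dd x^\top\nu=0$ gives $\dd x^\top\dot\nu=-S_\nu\dot p$. So $y=Y(p)+\nu$ satisfies
\begin{equation}
\label{eq:chart}
\dd x^\top\dot y=B\dot p .
\end{equation}
If $\dot y=0$, then $\dot p=0$ and $\dot\nu=0$. Thus $(p,\nu)\mapsto Y(p)+\nu$ is a local analytic diffeomorphism from $T$ onto an open set $U\subset\R^N$. By (\ref{eq:dead}), $g$ is analytic on $U$. Let $\Omega$ be the image of the part of $T$ where $s<s_0/2$.

\subsection{Trajectories}

By (\ref{eq:dead}), model~(\ref{eq:model}) lifts to $T$ as
\[
\dd Y\,\dot p+\dot\nu=\dd Y\,X-\nu .
\]
Multiplying by $\dd x^\top$ and using (\ref{eq:chart}), we get $B(\dot p-X)=S_\nu X$. Hence both $|\dot p-X|$ and $|\dot\nu+\nu|=|\dd Y(\dot p-X)|$ are at most $Cs^{K_1-K_2}|\nu|$. For small $s_0$ this is at most $s|\nu|\le|\nu|/2$. Therefore
\begin{equation}
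\label{eq:decay}
\frac{\dd}{\dd t}|\nu|^2\le-|\nu|^2,\qquad\Big|\frac{\dot s}{s}+s^K\Big|\le|\nu|,\qquad\big|\dot\theta-s^KP(\theta)\big|\le|\nu| .
\end{equation}

Start with $s(0)<s_0/2$ and put $\tau(t)=\int_0^ts^K$. As long as the solution remains in $T$,
\[
|\nu(t)|\le|\nu(0)|e^{-t/2},\qquad \Big|\log\frac{s(t)e^{\tau(t)}}{s(0)}\Big|\le2|\nu(0)| .
\]
For small $s_0$, this keeps $s$ below $3s_0/4$ and away from zero on bounded time intervals. Also $|\dot s/s|\le1/(2K_2)$, so $|\nu|s^{-K_2}$ does not increase. Hence the solution stays in $T$ for all $t\ge0$. Its image is a bounded analytic trajectory of (\ref{eq:model}). It is the only trajectory with this cue, because the vector field is analytic on $U$.

The derivative of $e^{K\tau}$ equals $K(se^\tau)^K$, which lies between two positive constants. So $\tau=K^{-1}\log t+O(1)$ and $s\to0$. By (\ref{eq:chart}), $\dot E=-\dot x^\top\dot y=-\dot p^\top B\dot p$. This function of time is analytic, non-positive and not identically zero. Hence $E$ strictly decreases, which proves the first part.

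By (\ref{eq:decay}), Lemma~\ref{lemma:orbit} applies with $\omega(t)=|\nu(0)|e^{-t/2}$, since $e^{\lambda\tau}$ grows polynomially in $t$. The first $d+1$ coordinates of $y$ differ from $\theta$ by at most $|\nu|$. This proves the second part.

Finally, put $\iota(\theta)=Y(s_0/4,\theta,0,\dots,0)$. For these cues $\nu\equiv0$ and $\dot p=X$. So the first $d+1$ coordinates are $\phi_{\tau(t)}(\theta)$, with $e^{K\tau(t)}=1+K(s_0/4)^Kt$. This proves the third part. \qed

\section{Proof of Theorem~\ref{thm:norm}: layer normalization}
\label{appendix:norm}

Multiplying $P$ by a positive constant only rescales time. So we assume $|P|\le\frac12$ on $S^d$ and $\lambda\le\frac12$, with $\lambda$ as in Appendix~\ref{appendix:orbit}.

\subsection{Polar coordinates}

We first consider dynamics (c). Write its state as $w$ and its time as $\tau$, with a prime for the derivative. Index the groups of size two by $k\in\{0,\pm1,\dots,\pm(d+1)\}$. Write the first group as $\rho\theta$ with $\theta\in S^d$, and group $k$ as $\rho_kx_k$ with $x_k=(u_k,\sqrt{1-u_k^2})$. All radii are positive.

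Given polynomials $F$, $Z$, $Z_k$ in $(\theta,u)$, define a polynomial in the outputs by
\[
H=F-\tfrac12\big(Z+\theta^\top\nabla_\theta F\big)\big(|\theta|^2-1\big)-\tfrac12\sum_k\big(Z_k+u_k\partial_kF\big)\big(|x_k|^2-1\big),
\]
where $u_k$ is the first coordinate of $x_k$ and $\partial_k=\partial/\partial u_k$. Splitting (\ref{eq:general}) into tangential and radial parts gives
\begin{equation}
\label{eq:polar}
\rho\,\theta'=-\grad_\theta F,\qquad \rho_ku_k'=-(1-u_k^2)\,\partial_kF,\qquad \rho'=Z-\rho,\qquad \rho_k'=Z_k-\rho_k .
\end{equation}
Here $\grad_\theta$ is the gradient on the sphere. We call (\ref{eq:polar}) without the factors $1-u_k^2$ the reduced system.

\subsection{The energy}

For $1\le j\le d+1$ define polynomials in $\theta$ by
\[
f_j=\theta_j-P_j,\qquad\mu_{\pm j}=2\pm\theta_j,\qquad z_{\pm j}=2\mp f_j\pm\tfrac14P_j,\qquad a_{\pm j}=(2\pm f_j)\,z_{\pm j}.
\]
Then $0<z_{\pm j}<4$ on $S^d$, and $a_j-a_{-j}=P_j$. Choose a constant $A$ so large that $z_0=A-\sum_{k\ne0}a_k\mu_k$ is positive on $S^d$. Write $s=u_0$. For a small $\kappa>0$, put
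\begin{gather*}
F=\frac12\sum_{k\ne0}(u_k-s\mu_k)^2+\kappa s\sum_{k\ne0}a_k(u_k-s\mu_k)+\frac{\kappa A}{2}s^2,\\
Z=(1-2\kappa)s^2,\qquad Z_k=z_k+\kappa P^\top\nabla z_k .
\end{gather*}
For $s>0$ we use the coordinates $(s,\theta,\zeta)$, where $\zeta=(e,\chi)$ and
\[
e=\big(u_k/s-\mu_k\big)_{k\ne0},\qquad \chi=\big(\rho/s^2-1,\ (\rho_k-z_k)_k\big).
\]

At $\zeta=0$ we have $\grad_\theta F=-\kappa s^2P$, $\partial_0F=\kappa sz_0$, and $\partial_kF=\kappa sa_k$ for $k\neq0$. The reduced system then gives
\[
\theta'=\kappa P,\qquad s'=-\kappa s,\qquad u_{\pm j}'=-\kappa s(2\pm f_j)=(s\mu_{\pm j})',\qquad\rho'=(s^2)',\qquad\rho_k'=(z_k(\theta))' .
\]
So the set $\zeta=0$ is invariant for the reduced system and carries the flow of $\kappa P$.

\subsection{Attraction}

The polynomial $F$ is homogeneous of degree two in $u$. Hence in the reduced system $\theta'$, $\zeta'$ and $s'/s$ are smooth functions of $(\theta,\zeta,\kappa)$ near $\zeta=0$, and they do not depend on $s$. At $\kappa=0$ the linearization in $\zeta$ is
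\[
e'=-\Big(\operatorname{diag}(1/z_k)_{k\ne0}+\mu\mu^\top/z_0+JJ^\top\Big)e,\qquad \chi'=-\chi+O(|e|),
\]
where $\mu=(\mu_k)_{k\neq0}$ and $J$ has rows $\grad\mu_k$. The matrix in brackets is at least $I/4$. So for a small $\beta>0$ the norm $\|\zeta\|=(|e|^2+\beta|\chi|^2)^{1/2}$ satisfies $\|\zeta\|'\le-\frac15\|\zeta\|$ in the linearized system, uniformly in $\theta$. Since $\zeta'$ vanishes at $\zeta=0$ for every $\kappa$, the reduced system satisfies $\|\zeta\|'\le-\frac16\|\zeta\|$ for all small $\kappa$ and $\zeta$. Fix such a $\kappa\le\frac1{12}$. This fixes $H$.

\subsection{The three dynamics}

In case (c), restoring the factors $1-u_k^2$ changes $\theta'$, $\zeta'$ and $s'/s$ by $O(s^2)$. Put $\eta=s^2$ in this case.

In cases (a) and (b) the dynamics is autonomous, so we may label the initial time by a large number $t_0$. In case (b), place $y^{(n)}$ at time $t_0+nh$. Let $\hat y$ be the vector with groups $y_i/|y_i|$. Since $\nabla H$ is bounded and Lipschitz on the product of unit balls, in both cases
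\[
\dot y=-\nabla H(\hat y)+O\big(1/\min\nolimits_i|y_i|\big)
\]
almost everywhere, with a constant depending on $\varepsilon$ and $h$. In the variables $w=y/t$ and $\tau=\log(t/t_0)$ this becomes dynamics (c) with the same error term. While $\zeta$ and $s$ are small, $\min_i|y_i|\ge cts^2$. Passing to the coordinates $(\log s,\theta,\zeta)$ multiplies the error by at most $Cs^{-2}$. Put $\eta=s^2+1/(ts^4)$ in these cases.

In all three cases, as long as $\|\zeta\|$ and $\eta$ are small,
\begin{equation}
\label{eq:bootstrap}
\|\zeta\|'\le-\tfrac16\|\zeta\|+C\eta,\qquad |s'/s+\kappa|+|\theta'-\kappa P(\theta)|\le C\big(\|\zeta\|+\eta\big).
\end{equation}
While the last right-hand side is at most $\kappa/2$, the quantity $s^2$ decays at rate at least $\kappa$, and $1/(ts^4)$ decays at rate at least $1-6\kappa\ge\kappa$. The first inequality in (\ref{eq:bootstrap}) then gives
\begin{equation}
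\label{eq:final}
\|\zeta(\tau)\|+\eta(\tau)\le C'\big(\|\zeta(0)\|+\eta(0)\big)e^{-\kappa\tau}.
\end{equation}
Suppose $\|\zeta(0)\|+\eta(0)<\delta$ with $\delta$ small enough. Then (\ref{eq:final}) maintains the smallness assumptions, so it holds for all $\tau\ge0$, and no group vanishes. This condition defines an open set of cues. To see that the set is non-empty, take $\zeta(0)=0$, then $s(0)$ small, and then $t_0$ large.

By (\ref{eq:bootstrap}) and (\ref{eq:final}), $|\theta'-\kappa P(\theta)|\le C''\delta e^{-\kappa\tau}$. Since $\lambda\le\frac12$, Lemma~\ref{lemma:orbit} applies with flow time $\kappa\tau$. So $\theta$ follows the orbit of a point $\theta_\star$ with $\dist(\theta(0),\theta_\star)\le2C''\delta/\kappa$. In case (c) the output of the first group is $\theta$. In cases (a) and (b) it differs from $\theta$ by $O(1/(ts^2))=O(\eta)$, which tends to zero.

It remains to reach every orbit. Fix $\zeta(0)=0$, $s(0)$ and $t_0$, and let $\theta(0)$ range over $S^d$. The limit defining $\theta_\star$ is uniform, so the map $\theta(0)\mapsto\theta_\star$ is continuous. For small $\delta$ it moves each point by less than $\pi$. It is therefore homotopic to the identity, has degree one, and is onto. \qed

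\end{document}
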